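# A short proof of the triangulation bound for BN2O networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A BN2O network is a two-level Bayesian network of binary variables in which each bottom-level variable is a noisy-or of top-level variables. Savicky and Vomlel proved that any elimination ordering of its parent divorcing graph can be efficiently converted into an elimination ordering of its base rank-one decomposition graph, with no increase in the treewidth or the total table size of the resulting triangulation. We give a short, self-contained proof of their theorem. We eliminate the nodes of both graphs simultaneously and maintain one connectivity condition. Both bounds then follow, the second by a known halving argument, which we also prove. The conversion takes time linear in the number of nodes.

## 1 Introduction

A BN2O network has two levels of binary variables, and each variable of the bottom level is a noisy-or of its parents in the top level. Before exact inference, its large tables are usually broken up by parent divorcing (PD) [7] or by rank-one decomposition [3, 9]. The latter leads, once some nodes of degree one are removed, to the base rank-one decomposition (BROD) graph. The transformed graph is then triangulated. The cost of inference is measured by the treewidth (tw) of the triangulation or, more accurately, by its total table size (tts).

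Savicky and Vomlel [10, Theorem 2] showed that every elimination ordering of the PD graph efficiently yields an ordering of the BROD graph that is at least as good in both measures. Their proof exhibits the BROD graph as a minor of the PD graph. It follows the cliques and a perfect elimination ordering through a sequence of edge contractions, and then follows the cliques through a sequence of edge deletions. This takes five lemmas and the monotonicity of treewidth under minors [1].

The closest general work is that of Bodlaender and Fomin [2] on tree decompositions in which the cost of a bag at least doubles with each added node. It suggests a second route: build a clique tree, carry it over to the minor, turn it back into a triangulation and an elimination ordering, and compare this triangulation with the possibly smaller one that the ordering produces. That route relies on the equivalence between tree decompositions, triangulations and elimination orderings.

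Our proof works directly from the definition of node elimination. It needs no intermediate triangulation, contraction, chordless cycle or tree decomposition. Their place is taken by one observation: eliminating a node never disconnects a connected set. Section 2 gives the definitions, and Section 3 proves the theorem without using any cited result.

Several ingredients have earlier sources. The ordering we construct is the one produced by the contractions in [10]. The counting inequality (Lemma 3) is not new: it follows from [10, Lemma 5], and, as far as we recall, essentially the same inequality is proved by a similar induction in [2]. The observation about connected sets underlies the description of fill-in by Rose, Tarjan and Lueker [8]. Our condition on labellings is a form of the Kempe chain conditions studied in [5, 6]. The contribution here is to use this condition as an invariant of simultaneous elimination (Lemma 2), so that the two triangulations can be compared in one step.

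## 2 Transformations of BN2O networks

We begin with the graph notions. Graphs are finite, simple and, unless stated otherwise, undirected. A set of nodes is *connected* if any two of its nodes are joined by a path inside the set. It is *complete* if its nodes are pairwise adjacent. A *clique* is a maximal complete set, and $\mathcal C(G)$ denotes the set of cliques of $G$.

**Definition 1.** To *eliminate* a node is to make its neighbors pairwise adjacent and then delete the node. An *elimination ordering* $f$ of $G$ is a linear ordering of its nodes. The *triangulation of $G$ using $f$*, denoted $G^f$, is $G$ together with all edges added when its nodes are eliminated in the order $f$.

**Definition 2.** The *treewidth* and the *total table size* of a triangulation $T$ are

$$tw(T)=\max_{C\in\mathcal C(T)}|C|-1, \qquad tts(T)=\sum_{C\in\mathcal C(T)}2^{|C|}.$$

Let $K_f(x)$ consist of $x$ and its neighbors at the moment when $x$ is eliminated. These are exactly the neighbors of $x$ in $G^f$ that come after $x$, and $K_f(x)$ is complete in $G^f$. We use two immediate facts.

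- **(E1)** *A clique of $G^f$ with first node $x$ equals $K_f(x)$.* Indeed, it is contained in this complete set and is maximal.
- **(E2)** *If $S$ is connected before a node $x$ is eliminated, then $S\setminus\{x\}$ is connected afterwards.* Indeed, a path through $x$ can now skip $x$.

Next we recall the graphs compared in [10].

**Definition 3.** A *BN2O graph* is a directed bipartite graph with top level $U$, bottom level $V$, and all edges directed from $U$ to $V$. The set of parents of $v_i\in V$ is denoted $pa(v_i)$.

**Definition 4.** The *PD graph* $G_{PD}$ is built from the edgeless graph on $U\cup V$ by treating each $v_i\in V$, with parents $p_1,\dots,p_d$, as follows. If $d\le1$, join $v_i$ to its parent, if it has one. If $d\ge2$, put $z_1=p_1$ and $z_d=v_i$, add new nodes $z_2,\dots,z_{d-1}$, called the *auxiliary nodes* of $v_i$, and add the edges of the triangles

$$\{z_{j-1},\,p_j,\,z_j\},\qquad j=2,\dots,d.$$

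**Definition 5.** The *BROD graph* $G_{BROD}$ has the nodes $U\cup\{w_i: v_i\in V\}$ and the edges $\{u,w_i\}$ for $v_i\in V$ and $u\in pa(v_i)$.

We need only the following relation between these two graphs.

**Definition 6.** An *$H$-labelling* of $G$ is a map $\phi$ from the nodes of $G$ onto the nodes of $H$ such that, for every edge $\{a,b\}$ of $H$, the nodes with label $a$ or $b$ form a connected set in $G$.

**Lemma 1.** *Label each $u\in U$ by $u$, and label each $v_i$ and its auxiliary nodes by $w_i$. This is a $G_{BROD}$-labelling of $G_{PD}$.*

*Proof.* The nodes labelled $w_i$ form a path, possibly of one node, and every parent of $v_i$ has a neighbor on this path. □

## 3 Conversion of elimination orderings

Let $\phi$ be an $H$-labelling of $G$, and let $f$ be an elimination ordering of $G$.

**Definition 7.** The *induced ordering* $g$ of $H$ is obtained by listing the labels of the nodes of $G$ in the order $f$ and keeping only the last occurrence of each label.

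**Lemma 2.** *Every clique $D$ of $H^g$ is contained in $\phi(C)$ for some clique $C$ of $G^f$.*

*Proof.* Eliminate the nodes of $G$ in the order $f$. Whenever the last node with some label $a$ is eliminated, eliminate $a$ from $H$ in the same step. Thus $H$ is eliminated in the order $g$, and its remaining nodes are always the labels of the remaining nodes of $G$. Let $X_{ab}$ denote the set of remaining nodes of $G$ labelled $a$ or $b$. We claim that, throughout the process,

$$X_{ab}\text{ is connected in the current }G\text{ for every edge }\{a,b\}\text{ of the current }H. \tag{$*$}$$

This holds at the start. Consider the step that eliminates $x$, and let $a=\phi(x)$. For the old edges of $H$ that survive the step, $(*)$ is preserved by (E2). A new edge $\{b,c\}$ arises only if $x$ is the last node labelled $a$ and both $b$ and $c$ are neighbors of $a$. In that case, before the step, $X_{ab}$ and $X_{ac}$ are connected and share the node $x$. Their union $X_{bc}\cup\{x\}$ is therefore connected, and by (E2) the set $X_{bc}$ is connected after the step. This proves $(*)$.

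Now let $a$ be the first node of $D$, let $x$ be the last node labelled $a$, and consider the moment just before they are eliminated. For each neighbor $b$ of $a$, the connected set $X_{ab}$ consists of $x$ and one or more nodes labelled $b$. Hence $x$ has a neighbor labelled $b$. With (E1), this gives

$$D=K_g(a)\subseteq\phi(K_f(x)).$$

Take for $C$ any clique of $G^f$ containing the complete set $K_f(x)$. □

**Lemma 3.** *For every set $S$ of nodes of $H$,*

$$\sum_{D\in\mathcal C(H^g),\ D\subseteq S}2^{|D|}\le 2^{|S|}.$$

*Proof.* We use induction on $|S|$. If $S$ is empty or is a clique, then no proper subset of $S$ is a clique, and the inequality holds. Otherwise, let $a$ be the first node of $S$ in $g$. By (E1), at most one clique inside $S$ contains $a$. It is a proper subset of $S$, so it contributes at most $2^{|S|-1}$. The other cliques lie in $S\setminus\{a\}$, and by induction they contribute at most $2^{|S|-1}$ in total. □

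The second sentence of the next theorem is Theorem 2 of [10], with the running time made explicit.

**Theorem 1.** *If $\phi$ is an $H$-labelling of $G$, $f$ is an elimination ordering of $G$, and $g$ is the induced ordering of $H$, then*

$$tw(H^g)\le tw(G^f)\qquad\text{and}\qquad tts(H^g)\le tts(G^f).$$

*In particular, for any BN2O graph and any elimination ordering $f$ of $G_{PD}$, one can construct, in time linear in the number of nodes of $G_{PD}$, an elimination ordering $g$ of $G_{BROD}$ such that*

$$tw(G_{BROD}^g)\le tw(G_{PD}^f)\qquad\text{and}\qquad tts(G_{BROD}^g)\le tts(G_{PD}^f).$$

*Proof.* Since $|\phi(C)|\le|C|$, Lemma 2 gives the bound on the treewidth. Lemmas 2 and 3, applied in this order, give

$$tts(H^g)\;\le\sum_{C\in\mathcal C(G^f)}\ \sum_{\substack{D\in\mathcal C(H^g)\\ D\subseteq\phi(C)}}2^{|D|}\;\le\sum_{C\in\mathcal C(G^f)}2^{|\phi(C)|}\;\le\; tts(G^f).$$

For $G_{PD}$ and $G_{BROD}$, use the labelling from Lemma 1. To compute $g$, scan $f$ backwards, record each label the first time it is seen, and reverse the resulting list. □

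The comparison of optimal triangulations [10, Theorem 1 and Corollary 1] also follows. Here a triangulation of a graph means any supergraph on the same nodes that has no chordless cycle of length at least four. For this corollary only, we use the classical fact [4] that every graph $T$ without such a cycle has a perfect elimination ordering, that is, an ordering $f$ with $T^f=T$.

**Corollary 1.** *The minimum of $tw$ over all triangulations of $G_{BROD}$ is at most the corresponding minimum for $G_{PD}$. The same holds for $tts$.*

*Proof.* Let $T$ be any triangulation of $G_{PD}$, and choose $f$ with $T^f=T$. Adding edges keeps connected sets connected, so the map from Lemma 1 is also a $G_{BROD}$-labelling of $T$. Apply Theorem 1 with $G=T$ and $H=G_{BROD}$. □

## 4 Conclusions

We have reproved the theorem of Savicky and Vomlel for all BN2O graphs and all elimination orderings of the PD graph, with one ordering of the BROD graph meeting both bounds. A connectivity invariant places every clique of the BROD triangulation inside the image of a clique of the PD triangulation, and halving bounds the tables inside each image.

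The structure of the network enters only through Lemma 1. The theorem therefore also holds for any other divorcing scheme in which each $v_i$ and its own auxiliary nodes form a connected set adjacent to every parent of $v_i$, such as divorcing along a balanced tree.
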